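# Data-Driven Growth Bounds with Sample Exponent n+3 for Short Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction of an unknown system $\dot x=f(x,u)+w$ in $\mathbb R^n$ can be built from a growth bound learned from sampled trajectories. When $w$ is unobserved, the scenario method of Kazemi et al. uses of order $\gamma^{-2n}$ trajectories to reach tolerance $\gamma$. Its guarantee covers only disturbances that are constant between sampling instants. We show that $O(\gamma^{-(n+3)}\log(1/\gamma))$ trajectories of the same kind suffice, which lowers the exponent for every $n\ge4$. The resulting growth bounds hold for all measurable disturbances and for all partitions at once. We assume that $f$ has known bounds on its size and Lipschitz constant, that the disturbance set is a full-dimensional box, and that the sampling time is below a threshold independent of $\gamma$. Initial states are drawn from a fixed neighbourhood of the state set.

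The result applies when the sampled disturbances are uniform, and also when their law is modified within $\gamma/8$ of the boundary of the box. For this class of laws and $n\ge3$, we prove that the exponent $n+3$ is optimal. For the exactly uniform law and $n\ge3$, we prove a lower bound with exponent $n+2$. We also show that no method using only the samples of one cell can improve on $2n$.

## I. Introduction

Abstraction-based controller design replaces a continuous system by a finite one that overapproximates its behaviour. A controller found for the finite system can then be refined to one that enforces the same temporal specification on the original system [2]. The transitions of the finite system come from a *growth bound*, which limits how far trajectories starting in one cell can separate during a sampling period.

Kazemi, Majumdar, Salamati, Soudjani and Wooding [1] showed how to obtain a growth bound without a model. They sample initial states in a cell, record the end points under random unobserved disturbances, and solve a scenario program tightened by a bias $\gamma$. Their main theorem [1, Thm. 3] needs of order $\gamma^{-2n}$ samples, because the samples must fill the product of the cell and the disturbance set. Their version for abstraction refinement [1, Thm. 4] needs of order $\gamma^{-4n}$. Time-varying disturbances would make the sample space infinite-dimensional, and are left there as future work.

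The contribution of this paper rests on the fact that the flow, although a function of $2n$ variables, is generated by a vector field of only $n$ variables. Samples from other cells therefore carry information about a given cell. This information is not easy to extract. The disturbance is hidden and enters the end point nonlinearly, and at a fixed sampling time a finite difference has a bias that more data cannot remove. For bounded Lipschitz dynamics, a sufficiently short but fixed sampling time, and samples drawn around the whole state set, we prove the following.

- Of order $\gamma^{-(n+3)}\log(1/\gamma)$ samples give growth bounds within $\gamma$ of the best possible (Theorem 1). The data involve only constant disturbances, but the bounds hold for all measurable ones.
- The same samples serve every partition, so the exponent $4n$ for refinement also becomes $n+3$ (Corollary 2).
- Cell-by-cell methods need exponent $2n$. For $n\ge3$, every method needs exponent $n+3$ on the class of disturbance laws that we treat, and at least $n+2$ for the uniform law (Theorem 2).

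Section II states the problem. Section III derives the moment identity used throughout. Section IV proves the main theorem, and Section V applies it to refinement. Section VI contains the lower bounds, and Section VII concludes.

**Related Work.** The survey [5] reviews data-driven abstractions. Guarantees over the whole state space usually come either from covering the sample space and using Lipschitz continuity [1], [3], [4], or from structure such as monotonicity [6] or polynomial dynamics [7]. The closest work is [1]. To our knowledge, no exponent below $2n$ was known for general Lipschitz dynamics in its data model.

Liu et al. [8] show that $n$ is the minimax exponent for estimating reachable sets of disturbance-free systems from end points. Huang et al. [9] give rates for Lipschitz interpolation under bounded noise. Schötz and Siebel [10], [11] give rates for nonparametric estimation of differential equations. In [9]–[11] the noise is added to the observation, whereas here it drives the dynamics.

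We borrow several ideas. Hansen and Scheinkman [12] obtained moment conditions for discretely sampled Markov processes from the commutation of a generator with its semigroup, and Lemma 2 is an identity of that kind. One lower bound uses oscillations that are invisible from a limited range of directions, as in limited-angle tomography [13]. We also use Wiener's Tauberian theorem [14], McShane's extension formula [15] and Le Cam's two-point method [16].

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** Throughout, $n\ge2$. We write $\|\cdot\|$ for the infinity norm and $|\cdot|$ for the element-wise absolute value. Vector inequalities, and the addition of a scalar to a vector, are element-wise. The vectors $e_j$ form the standard basis, and $\mathbf 1=\sum_je_j$.

**Control Systems.** We consider
$$\dot x=f(x,u)+w,\qquad w(t)\in W=[-\bar w,\bar w],\quad \bar w\in\mathbb R^n_{>0},$$
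with sampling time $\tau$, a compact convex state set $X$ and a finite input set $\widehat U$. Inputs are treated one at a time, so we omit $u$. We measure time in units of $\tau$ and $x_i$ in units of $\tau\bar w_i$. Thus
$$\tau=1,\qquad W=[-1,1]^n .$$
Let $\mathcal F(B,k)$ be the set of $k$-Lipschitz maps $f:\mathbb R^n\to\mathbb R^n$ with $\|f\|\le B$. If the original field has bound $B$ and Lipschitz constant $L$ in the norm $\max_i|z_i|/\bar w_i$, then the rescaled field lies in $\mathcal F(B,L\tau)$. An upper bound on $k$ is therefore an upper bound on the sampling time.

We write $\varphi^f_t(x,w)$ for the solution at time $t$, and $\varphi^f=\varphi^f_1$. The class $\mathcal W$ of disturbance signals is either the constant or the measurable maps $[0,1]\to W$.

**Growth Bounds and Abstractions.** A cell is a box $\Omega_\eta(\hat x)=\{x:|x-\hat x|\le\eta\}\subseteq X$. A growth bound of $f$ on this cell is a nondecreasing map $\kappa$ such that
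$$|\varphi^f(x,w)-\varphi^f(\hat x,0)|\le\kappa(|x-\hat x|)\qquad\forall x\in\Omega_\eta(\hat x),\ w\in\mathcal W. \tag{1}$$
The abstraction has a transition to every cell that meets the box with centre $\varphi^f(\hat x,0)$ and radius $\kappa(\eta)$. The smallest possible radius, denoted by $\lambda_f^*$, is the element-wise supremum of the left side of (1). We call a radius $\lambda$ *$\gamma$-tight* if
$$\lambda_f^*\le\lambda\le\lambda_f^*+\gamma .$$

### B. Problem Statement

Let $\mathcal P_\sigma$ be the set of zero-mean laws on $W$ whose density is at most $2^{1-n}$ and is constant on $(1-\sigma)W$. These sets increase with $\sigma$. Each contains the uniform law used in [1].

**Assumption 1.** The field $f\in\mathcal F(B,k)$ is unknown, while $B$ and $k$ are known. The data are $N$ independent pairs $(x_i,y_i)$. Here $x_i$ is uniform on a set $D$ and $y_i=\varphi^f(x_i,w_i)$. The disturbance $w_i$ is constant in time, has law $\mu$, is independent of $x_i$, and is not observed.

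**Problem 1.** Given $\gamma$ and $\beta$, compute radii that are $\gamma$-tight for all cells with probability at least $1-\beta$.

In [1, Thm. 3], the bias added to the empirical bound is $\gamma=4L_\varphi(\varepsilon\prod_i\eta_i)^{1/(2n)}$ in our units, where $L_\varphi$ is a Lipschitz constant of the flow. The sample size per cell must satisfy at least $(1-\varepsilon)^N\le\beta$. Summed over the cells, this is at least of order $\operatorname{vol}(X)\gamma^{-2n}\log(1/\beta)$.

## III. A Moment Identity

Our method repeatedly halves the error of a known model $g$. In this section and in Section IV-A we assume
$$f,g\in\mathcal F(B,k),\quad h:=f-g,\quad \sup_D\|h\|\le H,\quad 0<H\le(B+5)k,\quad \mu\in\mathcal P_H. \tag{2}$$
Note that $h$ is $2k$-Lipschitz. In Sections III and IV, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $n$ and $B$. We take $k$ smaller than such a constant. In particular, $k\le1/8$ and $(B+5)k\le1/16$.

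For constant $w\in\mathbb R^n$ and $|t|\le1$, Grönwall's inequality shows that $\varphi^g_t(x,w)-x-tw$ is $Ck|t|$-Lipschitz in $(x,w)$. It equals $tg(x)+O(kt^2)$ when $\|w\|\le2$. By the contraction principle, there is a unique $\omega_g(x,y)$ with
$$\varphi^g(x,\omega_g(x,y))=y,$$
and $\omega_g(x,y)-(y-x)$ is $Ck$-Lipschitz. Any two of $x$, $y$, $\omega_g$ form bi-Lipschitz coordinates on $\mathbb R^{2n}$. The changes between these coordinates have Jacobian determinant $1+O(k)$ in absolute value. The same statements hold for $f$.

The function $\omega:=\omega_g$ is known, while $\omega_f(x_i,y_i)=w_i$ is hidden. Put $b=\omega-\omega_f$. Call a pair $(x,y)$ *admissible* if the path $\varphi^g_t(x,\omega(x,y))$, $0\le t\le1$, lies in $D$.

Let $\nu$ be the image of $dx\,\mu(dw)$ under $(x,w)\mapsto(x,\varphi^f(x,w))$. For $\|v\|\le B$, put
$$A^v_th(z)=2^{-n}\int_Wh(z+t(v+w))\,dw .$$

**Lemma 1.**

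(a) On admissible pairs, $\|b\|\le2H$ and $b=\int_0^1h(\varphi^f_t(x,\omega_f))\,dt+O(kH)$.

(b) The density of $\nu$ is at most $C$. On admissible pairs, it vanishes where $\|\omega\|>1+2H$ and equals $2^{-n}(1+O(k))$ where $\|\omega\|\le1-3H$.

(c) If $z+(B+1)W\subseteq D$ and $0<|t|\le1$, then
$$\int h(\varphi^f_t(z,w))\,\mu(dw)=A^v_th(z)+O\big((k+\|v-g(z)\|)H\big).$$

*Proof.* (a) Let $\zeta$ and $\zeta+e$ be the paths of $g$ and $f$ from $x$ to $y$. Then $e(0)=e(1)=0$ and
$$\dot e=f(\zeta+e)-f(\zeta)+h(\zeta)-b .$$
With $m=\sup_t\|e(t)\|$, integration gives
$$\Big\|b-\int_0^1h(\zeta)\,dt\Big\|\le km,\qquad m\le km+H+\|b\| .$$
Hence $m\le4H$ and $\|b\|\le2H$. Finally, $\|h(\zeta+e)-h(\zeta)\|\le8kH$.

(b) If $p$ is the density of $\mu$, then $\nu$ has density $p(\omega_f)(1+O(k))$. On $(1-H)W$ we have $p=2^{-n}(1+O(H))$, and $H=O(k)$. Now use $\|b\|\le2H$.

(c) The law $\mu$ is within $O(k)$ of the uniform law in total variation, so we may take it to be uniform. The map $w\mapsto(\varphi^f_t(z,w)-z)/t-v$ differs from the identity by a $Ck$-Lipschitz map. On $W$, this difference has size at most $a=O(k+\|v-g(z)\|)$. The image of the uniform law therefore has density at most $2^{-n}(1+Ck)$ and is supported in $(1+a)W$. So it is within $O(k+a)$ of the uniform law in total variation. All points at which $h$ is evaluated lie in $D$, and the claim follows. ∎

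For a Lipschitz function $\Theta(x,y)$, define the known function
$$F_\Theta=\Theta\operatorname{div}g(x)+(g(x)+\omega)\cdot\nabla_x\Theta+(g(y)+\omega)\cdot\nabla_y\Theta .$$
We write $\langle F\rangle=\int F\,d\nu$.

**Lemma 2.** If all pairs in $\operatorname{supp}\Theta\cap\operatorname{supp}\nu$ are admissible, then
$$\langle F_\Theta\rangle=\int\Big[(h(x)-h(y))\cdot\nabla_y\Theta+b\cdot(\nabla_x\Theta+\nabla_y\Theta)\Big]d\nu+O(kH)\int\|\nabla_y\Theta\|\,d\nu .$$

*Proof.* Fix $w\in\operatorname{supp}\mu$. Let $y=\varphi^f(x,w)$ and $M=\partial y/\partial x=\mathrm{Id}+O(k)$. Differentiating $\varphi^f(\varphi^f_t(x,w),w)=\varphi^f_t(y,w)$ at $t=0$ gives $M(f(x)+w)=f(y)+w$ for almost every $x$. For $x\in D$, it follows that
$$M(g(x)+w)=g(y)+w+h(y)-h(x)+O(kH). \tag{3}$$
The vector field $x\mapsto\Theta(x,\varphi^f(x,w))\,(g(x)+w)$ is Lipschitz and vanishes outside $D$. Its divergence therefore has integral zero. The chain rule holds for almost every $(x,w)$, because $(x,w)\mapsto(x,y)$ is bi-Lipschitz. Integrating over $\mu$ gives
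$$0=\int\big[\Theta\operatorname{div}g(x)+(g(x)+w)\cdot\nabla_x\Theta+M(g(x)+w)\cdot\nabla_y\Theta\big]d\nu .$$
Subtract this from $\langle F_\Theta\rangle$, and use (3) and $\omega-w=b$. ∎

## IV. Data-Driven Abstraction

### A. Measuring the error of a model

A *probe* is a function $F(x,y)$, constructed without knowledge of $f$ or $\mu$, that satisfies
$$F=0\ \text{ for }x\notin D,\qquad |F|\le CH^{-n-1},\qquad \int|F|\,d\nu\le C. \tag{4}$$
The first two conditions are required $\nu$-almost everywhere. For a probe, $\langle F\rangle=\operatorname{vol}(D)\,\mathbb EF(x_i,y_i)$ can be estimated from data. A linear combination of probes whose coefficients have absolute sum at most $C$ is again a probe. Our aim is a probe with $\langle F\rangle$ close to $h_j(z)$.

Put $r=H/\sqrt k$, which is at most $1$ for small $k$. Let $\chi$ be a fixed smooth probability density on $W$, rescaled to $rW$.

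Fix an index $j$ and a vertex $s\in\{\pm1\}^n$. Let $Z(w)$ be a fixed smooth probability density in the variables $(s_iw_i)_{i\ne j}$, supported in $[1/2,3/4]^{n-1}$. Let $\ell$ be the continuous function that vanishes outside $[1-4H,2]$, equals $1$ at $1-3H$, and is linear on the two intervals in between. Define
$$\Lambda(w)=s_jZ(w)\,\ell(s_jw_j),\qquad \alpha(w)=H^{-1}Z(w)\,\mathbb 1\{1-4H\le s_jw_j\le1-3H\}.$$
Then $\alpha$ is a probability density supported in $(1-3H)W$, and
$$\nabla\Lambda=\alpha e_j+q. \tag{5}$$
Both $\Lambda$ and $q$ are bounded by $C$ and have total variation at most $C$. On the support of $\Lambda$ we have $1/2\le s_iw_i\le2$ for all $i$.

The first probe uses the samples whose disturbance is close to a face of $W$.

**Lemma 3.** Let $\varsigma\in\{\pm1\}$. Suppose that $\varphi^g_{\varsigma t}(z',w)\in D$ whenever $\|z'-z\|\le r$, $w\in\operatorname{supp}\Lambda$ and $0\le t\le1$. Then there is a probe with
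$$\langle F\rangle=h_j(z)-\int\alpha(w)\,h_j(\varphi^g_\varsigma(z,w))\,dw+O(\sqrt kH).$$

*Proof.* Let $z'=x$ if $\varsigma=1$, and $z'=y$ otherwise. Take $F=F_\Theta$ with
$$\Theta=\varsigma2^n\chi(z'-z)\,\Lambda(\omega(x,y)).$$
Every pair in the support of $\Theta$ is admissible. We have $\partial_y\omega=\mathrm{Id}+O(k)$ and $\partial_x\omega=-\mathrm{Id}+O(k)$. So (5) gives
$$\nabla_y\Theta=\varsigma2^n\chi\alpha\,e_j+E_1,\qquad\nabla_x\Theta+\nabla_y\Theta=E_2,$$
where
$$\|E_1\|+\|E_2\|\le C\big(\|\nabla\chi\|\,|\Lambda|+\chi\|q\|+k\chi\alpha\big).$$
We integrate in the coordinates $(z',\omega)$. By Lemma 1(b), only the layer $1-4H\le s_j\omega_j\le1+2H$ contributes. Hence
$$\int(\|E_1\|+\|E_2\|)\,d\nu\le C(H/r+H+k)=O(\sqrt k).$$
These bounds and $r\ge H$ also give (4). Lemmas 1 and 2 now yield
$$\langle F\rangle=\iint\chi(z'-z)\,\alpha(w)\big[h_j(z')-h_j(\varphi^g_\varsigma(z',w))\big]dz'\,dw+O(\sqrt kH).$$
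Replacing $z'$ by $z$ in the bracket costs $O(kr)=O(\sqrt kH)$. ∎

Call $z$ *deep* if $z+(4B+5)W\subseteq D$. The next probe removes the averaged term in Lemma 3 by treating it as a flux.

**Lemma 4.** If $z$ is deep and $\|z'-z\|\le\delta\le1$, there is a probe with
$$\langle F\rangle=h_j(z)-h_j(z')+O\big((\sqrt\delta+\sqrt k)H\big).$$

*Proof.* Take $s=\mathbf 1$. Let $F_z$ and $F_{z'}$ be the probes of Lemma 3 at $z$ and $z'$ with $\varsigma=1$. Then
$$\langle F_z-F_{z'}\rangle=h_j(z)-h_j(z')-\Delta+O(\sqrt kH),$$
where
$$\Delta=\int\alpha(w)\big[h_j(\varphi^g(z,w))-h_j(\varphi^g(z',w))\big]dw .$$

For a compactly supported function $Q$ of bounded variation,
$$\int|Q(\omega(z,y))-Q(\omega(z',y))|\,dy\le C\delta\operatorname{Var}(Q). \tag{6}$$
For smooth $Q$, this follows by differentiating along the segment from $z$ to $z'$ and changing variables from $y$ to $\omega$. The general case follows by mollification.

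Put $\theta(y)=\Lambda(\omega(z,y))-\Lambda(\omega(z',y))$. Then $\|\nabla\theta\|_{L^1}\le C$, and (6) gives $\|\theta\|_{L^1}\le C\delta$. Expand $\nabla\theta$ by (5), apply (6) to $q$, and change variables in the two terms that contain $\alpha$. This gives
$$\int\nabla\theta\cdot h\,dy=\Delta+O((\delta+k)H). \tag{7}$$

Now take $\Theta(x,y)=\theta(y)$. On $\operatorname{supp}\Theta\cap\operatorname{supp}\nu$ we have $\|y-z\|\le B+3$ and $\|\omega\|\le\|y-x\|+B\le2B+1$. The path of $g$ thus stays within $4B+4$ of $z$, and Lemma 2 applies:
$$\langle F_\Theta\rangle=\int\nabla\theta(y)\cdot\big(b+h(x)-h(y)\big)\,d\nu+O(kH).$$
In the coordinates $(y,w)$ with $w=\omega_f$, we have $d\nu=(1+O(k))\,dy\,\mu(dw)$ and $x=\varphi^f_{-1}(y,w)$. By Lemma 1(a) and (c), with $v=g(z)$,
$$\langle F_\Theta\rangle=\int\nabla\theta\cdot\Big(\int_0^1A^v_{-t}h\,dt+A^v_{-1}h-h\Big)dy+O(kH).$$
Near the support of $\theta$, the box average $A^v_{-t}h$ is bounded by $H$ and is $(CH/t)$-Lipschitz. Estimating directly or integrating by parts gives
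$$\Big|\int\nabla\theta\cdot A^v_{-t}h\,dy\Big|\le CH\min\{1,\delta/t\}\le CH\sqrt{\delta/t}.$$
Together with (7), this shows $\langle F_\Theta\rangle=-\Delta+O((\sqrt\delta+k)H)$. The function $F_\Theta$ satisfies (4), because $\|\nabla\theta\|\le C/H$ and $\|\nabla\theta\|_{L^1}\le C$. Take $F=F_z-F_{z'}-F_\Theta$. ∎

Lemma 4 determines $h_j(z)$ up to a local average of $h_j$. To recover that average, let $K_v$ be the density of $t(v+w)$, where $(t,w)$ is uniform on $[0,1]\times W$.

**Lemma 5.** For every real $\varrho\in L^1(\mathbb R^n)$ there is $M=M(n,B,\varrho)$ with the following property. For every $\|v\|\le B$, there are finitely many $c_i\in\mathbb R$ and $a_i\in\mathbb R^n$ such that
$$\sum_i|c_i|\le M,\qquad\|a_i\|\le M,\qquad\Big\|\varrho-\sum_ic_iK_v(\cdot-a_i)\Big\|_{L^1}<\frac1{40}.$$

*Proof.* Wiener's theorem [14, Ch. 9] states that the translates of $K\in L^1(\mathbb R^n)$ span a dense subspace if the Fourier transform of $K$ has no zero. We check this condition for $K_v$. At the origin the transform equals $1$.

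For $\xi\ne0$, put $a=\xi\cdot v$. The variable $\xi\cdot w$ has an even log-concave density $P$, which is therefore nonincreasing on $[0,\infty)$. The transform is
$$\widehat K_v(\xi)=\int\frac{e^{it}-1}{it}\,P(t-a)\,dt,$$
and its imaginary part is
$$\int_0^\infty\frac{1-\cos t}{t}\,\big[P(t-a)-P(t+a)\big]\,dt .$$
If $a>0$, the bracket is nonnegative and has integral $\int_{-a}^aP>0$. So the imaginary part is positive. If $a<0$, it is negative by symmetry. If $a=0$, the transform equals $2\int_0^\infty P(t)\,t^{-1}\sin t\,dt$. This is a positive mixture of the positive numbers $\int_0^Tt^{-1}\sin t\,dt$, $T>0$.

An approximation therefore exists for each $v$, and taking real parts makes its coefficients real. Since $\|K_v-K_{v'}\|_{L^1}\le C\|v-v'\|$, the same $c_i$ and $a_i$ work in a neighbourhood of $v$. Compactness gives a uniform $M$. ∎

From now on, let
$$d(z)=R_0-\operatorname{dist}_2(z,X),\qquad D=\{z:d(z)\ge0\}, \tag{8}$$
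where $\operatorname{dist}_2$ is the Euclidean distance.

**Proposition 1.** There are $R_0\ge\sqrt n(B+1)$ and $k_0>0$, depending only on $n$ and $B$, with the following property. If (2) holds with $k=k_0$, then for every $z\in D$ and every $j$ there is a probe $F_{z,j}$ with
$$|\langle F_{z,j}\rangle-h_j(z)|\le H/8 .$$

*Proof.* Since $h$ is $2k$-Lipschitz, an average of values of $h_j$ over a bounded set can be replaced by a finite convex combination of those values, at a cost of $kH$. We do this whenever we average probes.

*Step 1: interior points.* Fix $\delta$ so that the term $O(\sqrt\delta H)$ in Lemma 4 is at most $H/40$. Let $\varrho$ be the uniform density on $\delta W$. Take $M$ from Lemma 5, and put $R=\sqrt n(M+4B+5)$. These numbers depend only on $n$ and $B$.

Let $d(z)\ge R$. Take $c_i$ and $a_i$ from Lemma 5 with $v=g(z)$. The points $z$ and $z+a_i$ are deep. The function
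$$G_i(x,y)=\chi(x-z-a_i)\,\omega_j(x,y)$$
is a probe, since all pairs in $\operatorname{supp}G_i\cap\operatorname{supp}\nu$ are admissible. We have $\omega=\omega_f+b$, and $\mu$ has mean zero. So Lemma 1(a) and (c) give
$$\langle G_i\rangle=\int K_v(a-a_i)\,h_j(z+a)\,da+O(\sqrt kH).$$
Hence $\langle\sum_ic_iG_i\rangle$ is within $H/40+O(\sqrt kH)$ of $\int\varrho(a)h_j(z+a)\,da$.

Next, average the probes of Lemma 4 over $z'=z+a$ with weight $\varrho(a)$. This measures $h_j(z)-\int\varrho(a)h_j(z+a)\,da$ to the same accuracy. The sum of the two probes measures $h_j(z)$ with error at most
$$H/20+O(\sqrt kH). \tag{9}$$

*Step 2: points with $\sqrt n\,r\le d(z)<R$.* Let $\Pi$ be the Euclidean projection onto $X$. Let $\mathbf n=-\nabla d(z)$, the unit vector along $z-\Pi z$. Choose $\varsigma$ with $\varsigma\,\mathbf n\cdot g(z)\le0$. Then choose $s$ with $\varsigma s_i\mathbf n_i\le0$ for all $i$.

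Each path in the hypothesis of Lemma 3 starts in $D$ and stays within distance $C$ of $z$. Its velocity is $\varsigma(g(z)+w)+O(k)$, whose component along $\mathbf n$ is at most $-1/2+O(k)$. The map $\mathrm{Id}-\Pi$ is nonexpansive, and $z-\Pi z$ has length greater than $R_0-R$. So $-\nabla d$ differs from $\mathbf n$ by at most $C/(R_0-R)$ along the path.

Fix $R_0$ large enough that, for small $k$, the function $d$ increases at rate at least $1/4$ along all these paths. Lemma 3 then applies. It expresses $h_j(z)$, up to $O(\sqrt kH)$, as the value of a probe plus an average of $h_j$ over points with $d\ge d(z)+1/4$. Induction over at most $\lceil4R\rceil$ layers gives a probe with error (9), with larger constants.

*Step 3: remaining points.* Such a point is within $O(r)$ of one already treated. Using the probe of that point costs $O(kr)=O(\sqrt kH)$.

None of the constants depends on $k$. Choose $k_0$ so that (9) is at most $H/8$. ∎

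### B. Computation of the growth bound

Given values $\tilde f(z)$ on a finite subset of $D$, define $\mathcal I\tilde f$ by McShane's formula [15],
$$(\mathcal I\tilde f)_j(x)=\min_z\big(\tilde f_j(z)+k_0\|x-z\|\big),$$
clipped to $[-B,B]$. Then $\mathcal I\tilde f\in\mathcal F(B,k_0)$. Suppose that the subset is an $\epsilon$-net of $D$, and that $\|\tilde f-f\|\le a$ on it. The Lipschitz property of $f$ then gives
$$\sup_D\|\mathcal I\tilde f-f\|\le a+2k_0\epsilon . \tag{10}$$
Put $\mathcal L=\log(\operatorname{vol}(D)/(\gamma\beta))$, and let $C_1=C_1(n,B)$ be sufficiently large.

> **Algorithm 1: Model from Pooled Samples**
>
> 1. Draw $\lceil C_1\operatorname{vol}(D)\mathcal L\rceil$ samples. For each $z$ in a $1$-net of $D$, let $\tilde f(z)$ be the mean of $y_i-x_i$ over the samples with $\|x_i-z\|\le1$, or zero if there are none. Set $g\leftarrow\mathcal I\tilde f$ and $H\leftarrow(B+5)k_0$.
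> 2. While $H>\gamma/8$:
>    - Draw $\lceil C_1\operatorname{vol}(D)H^{-(n+3)}\mathcal L\rceil$ new samples.
>    - For each $z$ in an $H$-net of $D$ and each $j$, compute the mean $\bar F_{z,j}$ of $F_{z,j}$ over these samples. Set $\tilde f_j(z)=g_j(z)+\operatorname{vol}(D)\bar F_{z,j}$.
>    - Set $g\leftarrow\mathcal I\tilde f$ and $H\leftarrow H/2$.
> 3. Return $g$.

**Theorem 1.** For every $n\ge2$ and $B\ge1$, there are $k_0,R_0,C_0>0$ such that the following holds. Let $\gamma,\beta\in(0,1/2)$. Let Assumption 1 hold with $k\le k_0$, with $D$ as in (8), and with $\mu\in\mathcal P_{\gamma/8}$. Then Algorithm 1 uses at most
$$C_0\operatorname{vol}(D)\,\gamma^{-(n+3)}\log\frac{\operatorname{vol}(D)}{\gamma\beta} \tag{11}$$
samples. With probability at least $1-\beta$, its output satisfies
$$\|\varphi^f(x,w)-\varphi^g(x,w)\|\le\gamma/4\quad\text{for all }x\in X\text{ and all measurable }w:[0,1]\to W. \tag{12}$$
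On this event, the following hold for every cell and for both classes $\mathcal W$:

(i) if $\kappa$ is a growth bound of $g$, then $\kappa+\gamma/2$ is a growth bound of $f$;

(ii) the radius $\lambda_g^*+\gamma/2$ is $\gamma$-tight.

*Proof.* We may take $k=k_0$. The set $D$ is a union of Euclidean balls of radius $R_0$. So $\operatorname{vol}(D\cap(z+\epsilon W))\ge c\epsilon^n$ for $z\in D$ and $\epsilon\le1$. In particular, $D$ has $\epsilon$-nets of size at most $C\operatorname{vol}(D)\epsilon^{-n}$, and we use such nets. The algorithm has at most $1/\gamma$ stages. It suffices to show that each stage fails with probability at most $\gamma\beta$.

In the first stage, $y_i-x_i$ is within $(B+2)k$ of $f(z)+w_i$ whenever $\|x_i-z\|\le1$. Apply the Chernoff bound to the number of such samples, and Hoeffding's inequality to the mean of their disturbances. With probability at least $1-\gamma\beta$, we get $\|\tilde f-f\|\le(B+3)k$ on the net. By (10), condition (2) then holds on entry to the loop.

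Now condition on the earlier samples, and suppose that (2) holds at the start of an iteration. By (4), the absolute value and the second moment of $\operatorname{vol}(D)F_{z,j}(x_i,y_i)$ are both at most $C\operatorname{vol}(D)H^{-n-1}$. For a batch of $m$ samples, Bernstein's inequality gives
$$\mathbb P\Big(\big|\operatorname{vol}(D)\bar F_{z,j}-\langle F_{z,j}\rangle\big|>H/8\Big)\le2\exp\Big(-\frac{c\,mH^{n+3}}{\operatorname{vol}(D)}\Big).$$
Take a union bound over $z$ and $j$, and apply Proposition 1. With probability at least $1-\gamma\beta$, we have $\|\tilde f-f\|\le H/4$ on the net. By (10), the new model has error at most $H/4+2kH\le H/2$.

The batch sizes grow geometrically, so their sum satisfies (11). At termination, $\sup_D\|f-g\|\le\gamma/8$. Trajectories from $X$ stay in $D$ for one period, because $R_0\ge\sqrt n(B+1)$. Grönwall's inequality bounds the left side of (12) by $e^k\gamma/8\le\gamma/4$.

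By (12), the left sides of (1) for $f$ and for $g$ differ by at most $\gamma/2$. This proves (i) and (ii). ∎

Computing $\lambda_g^*$, or an upper bound on it, is a model-based task and needs no further data.

**Corollary 1.** Suppose that the assumptions of Theorem 1 hold for each of the $n_u$ inputs. Run Algorithm 1 for each input with confidence parameter $\beta/n_u$. Build an abstraction from the boxes with centre $\varphi^g(\hat x,0)$ and radius $\lambda_g^*+\gamma/4$, adding a transition to an unsafe state whenever a box leaves $X$. With probability at least $1-\beta$, this abstraction contains every transition of the true system under disturbances in $\mathcal W$. Moreover, each box lies in the box with centre $\varphi^f(\hat x,0)$ and radius $\lambda_f^*+\gamma$.

*Proof.* By a union bound, (12) holds for all inputs, which gives the first claim. The two centres differ by at most $\gamma/4$, and $\lambda_g^*\le\lambda_f^*+\gamma/2$. This gives the second. ∎

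**Remark 1.** Suppose that the cells have radius proportional to $\gamma$. Then [1, Thm. 3] needs of order $\gamma^{-n}$ samples per cell. The bound (11) amounts to $\gamma^{-3}\log(1/\gamma)$ samples per cell, with an exponent independent of the dimension.

**Remark 2.** Measurable disturbances cannot be handled without some restriction on the sampling time. Take $f(x)=2\pi(-ax_2,\,x_1/a)$ with $a\in\{1,2\}$, cut off far from $D$. Both systems give $y_i=x_i$ for every constant disturbance. For measurable disturbances, however, the first entry of $\lambda_f^*$ is $\eta_1+2(1+a)/\pi$, which depends on $a$.

## V. Synthesis via Abstraction Refinement

To reuse data when cells are split, [1] introduces a two-trajectory bound. It requires
$$|\varphi^f(x_1,w_1)-\varphi^f(x_2,w_2)|\le\kappa_e(|x_1-x_2|) \tag{13}$$
for all $x_1,x_2$ in a cell and all $w_1,w_2\in\mathcal W$. For constant disturbances, [1, Thm. 4] certifies (13) with bias $\gamma$ from of order $\gamma^{-4n}$ samples.

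**Corollary 2.** Under the assumptions of Theorem 1, the following hold together with probability at least $1-\beta$.

(i) Every $\kappa_e$ that satisfies (13) for $g$ gives a bound $\kappa_e+\gamma/2$ for $f$, and the same is true with $f$ and $g$ exchanged.

(ii) The conclusions of Theorem 1 hold for all partitions of $X$, including those chosen after seeing the data.

*Proof.* The event (12) does not refer to a partition, which gives (ii). For (i), apply (12) to both trajectories in (13). ∎

Since $n+3<4n$, this lowers the exponent for every $n\ge2$.

## VI. Lower Bounds on the Number of Samples

**Theorem 2.** Fix $B\ge3$, $0<k\le k_0$, $0<\beta\le1/8$, and a cell $\hat x+\eta W\subseteq X$ with scalar $\eta>0$. Consider a procedure that knows $\mu$ and receives $N$ samples together with the nominal end point $\varphi^f(\hat x,0)$. Suppose that, for every $f\in\mathcal F(B,k)$, it returns a $\gamma$-tight radius for this cell with probability at least $1-\beta$. Then the following hold for either class $\mathcal W$ and all sufficiently small $\gamma$, with $c=c(n,k,\eta)>0$.

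(a) If the initial states are uniform on the cell and $\mu$ is uniform, then
$$N\ge c\,\gamma^{-2n}\log(1/\beta).$$

(b) Let the initial states be uniform on $D$, and let $n\ge4$. There is $\mu\in\mathcal P_{\gamma/8}$ for which
$$N\ge c\operatorname{vol}(D)\,\gamma^{-(n+3)}\log(1/\beta).$$
For $n=3$, the same holds with the right side divided by $\log(1/\gamma)$.

(c) If the initial states are uniform on $D$, $\mu$ is uniform and $n\ge3$, then
$$N\ge c\operatorname{vol}(D)\,\gamma^{-(n+2)}\log(1/\beta).$$

*Proof.* Constants may now depend on $n$, $k$ and $\eta$. In each case we construct $f_0,f_1\in\mathcal F(B,k)$ with the same nominal end point. The field $f_0$ is constant, so the first entry of $\lambda^*_{f_0}$ is $\eta+1$. The first entry of $\lambda^*_{f_1}$ will exceed $\eta+1+\gamma$. The procedure then distinguishes $f_0$ from $f_1$ with both error probabilities at most $\beta$.

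Let $P_0$ and $P_1$ be the laws of one sample, and let $\mathsf h^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Applying the Cauchy–Schwarz inequality on the two decision regions gives $(1-\mathsf h^2/2)^N\le2\sqrt\beta$. When $\mathsf h^2\le1$, it follows that
$$N\ge\frac{\log(1/\beta)}{6\,\mathsf h^2}. \tag{14}$$
It remains to bound $\mathsf h^2$. Below, $\epsilon>0$ is a small constant and $r=4\gamma/\epsilon$.

*Proof of (a).* Place the origin at the vertex $\hat x+\eta\mathbf 1$. With $\epsilon=k/n$, define
$$f_0=e_1-e_2-\mathbf 1,\qquad f_1(z)=f_0+\epsilon\min\big\{r,\ (r+\mathbf 1\cdot z)_+,\ (z_1-\tfrac14)_+\big\}\,e_1 .$$
Along a trajectory of $f_0$ that starts in the cell,
$$z_1(t)\le t,\qquad \mathbf 1\cdot z(t)=-\|x\|_1-t\|\mathbf 1-w\|_1 .$$
So the trajectory meets $\{f_1\ne f_0\}$ only if $\|x\|_1<r$ and $\|\mathbf 1-w\|_1<4r$. This has probability $O(r^{2n})$, and hence $\mathsf h^2\le Cr^{2n}$. For small $r$, the nominal trajectory is unaffected.

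The trajectory of $f_1$ with $x=0$ and $w=\mathbf 1$ satisfies $\mathbf 1\cdot z\ge0$ and $z_1\ge t$. For $t\ge1/2$, the perturbation along it equals $\epsilon re_1$. The first entry of the radius therefore grows by at least $\epsilon r/2=2\gamma$. Now apply (14).

*Construction for (b) and (c).* Place the origin at the vertex $\hat x-\eta\mathbf 1$, and let $f_0=\mathbf 1$. Choose a real Schwartz function $\Psi$ with $\partial_2\Psi(0)=-1$ whose Fourier transform is supported in $\pm[1,2]^n$. Put
$$\psi=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0),\qquad h(z)=\epsilon r\,\psi(z/r).$$
Then $\operatorname{div}h=0$. For small $\epsilon$, the field $h$ is $k$-Lipschitz and $\|h\|\le r$. The trajectory of $f_0+h$ with $x=0$ and $w=-\mathbf 1$ solves $\dot z=h(z)$. For small $\epsilon$, it ends with $z_1(1)\le-\epsilon r/2=-2\gamma$.

Let $f_1=f_0+h+a$, where the constant vector $a$ makes the nominal end points agree. The nominal path of $f_0$ stays at distance at least $\eta$ from the origin. The proof of Lemma 1(a) and the rapid decay of $\psi$ give $\|a\|=O(r^{n+4})$. So the radii are separated as required.

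Adding $a$ amounts to translating $w$ by $a$. For both laws used below, this changes the law of a sample by $O(r^{n+4})$ in total variation. That is negligible, and we omit $a$ when bounding $\mathsf h^2$.

*Deflection estimates.* Let $z(t)$ be the trajectory of $f_0+h$ from $x$, and put $V=\mathbf 1+w$. Its end point is $y=x+V+b$, where now
$$b(x,w)=\int_0^1h(z(t))\,dt,\qquad\|b\|\le r .$$
For $w\in W':=(1+r)W$, define
$$J=\det(\mathrm{Id}+\partial_wb),\qquad\rho=\|V\|+r,\qquad E(z)=(1+\|z\|/r)^{-n-2},$$
$$G=E(x)+E(x+V),\qquad I=\int_0^1E(x+tV)\,dt .$$
We claim that
$$\|b\|\le\bar b:=C\frac{r^2}{\rho}(G+I),\qquad|J-1|\le C\mathcal E,\quad\text{where }\ \mathcal E:=\frac{r^2}{\rho^2}G+\frac r\rho I. \tag{15}$$
The trajectory stays within $r$ of $x+tV$, so $E(z(t))\le CE(x+tV)$. We also have $\|\partial_wz(t)\|\le C$ and $\|\partial_z^ih\|\le Cr^{1-i}E$ for $i\le1$. If $\|V\|<4nr$, these bounds give $\|b\|\le CrI$ and $\|\partial_wb\|\le CI$, which imply (15).

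Suppose that $\|V\|\ge4nr$. Since $V_i\ge-r$ for all $i$, we have $\xi\cdot V\ge\|V\|/2$ for $\xi\in[1,2]^n$. Define $\Xi_V$ through its Fourier transform,
$$\widehat\Xi_V(\xi)=\frac{\hat h(\xi)}{i\,\xi\cdot V}.$$
Then $(\partial_z\Xi_V)V=h$ and $\operatorname{div}\Xi_V=0$. The multiplier is smooth on the support of $\hat\psi$, uniformly in $V/\|V\|$. By scaling,
$$\|\partial_z^i\partial_V^l\Xi_V\|\le Cr^{2-i}\rho^{-1-l}E\qquad(i\le2,\ l\le1).$$
Integrating the time derivative of $\Xi_V(z(t))$ gives
$$b=\Xi_V(y)-\Xi_V(x)-\int_0^1\big((\partial_z\Xi_V)h\big)(z(t))\,dt .$$
This proves the first bound in (15). Differentiating in $w$ gives
$$\partial_wb=\partial_z\Xi_V(y)\,(\mathrm{Id}+\partial_wb)+O(\mathcal E).$$
Here $\partial_z\Xi_V(y)=O(rG/\rho)$ and $\partial_wb=O(1)$. Substituting the equation into itself yields $\partial_wb=\partial_z\Xi_V(y)+O(\mathcal E)$. The first term has trace zero, and the square of its norm is $O(\mathcal E)$. Expanding the determinant proves the second bound.

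We have $G\le2$, $I\le Cr/\rho$ and $\int(G+I)\,dx\le Cr^n$. Hence (15) implies
$$\int\bar b\,dx\le\frac{Cr^{n+2}}\rho,\qquad\int\bar b^2dx\le\frac{Cr^{n+4}}{\rho^2},\qquad\int|J-1|^2dx\le\frac{Cr^{n+3}}{\rho^3}. \tag{16}$$

Let $p$ be the density of $\mu$. For each $x$, the map $w\mapsto w+b$ is a diffeomorphism of $\mathbb R^n$. Changing variables gives
$$\operatorname{vol}(D)\,\mathsf h^2=\int_D\int_{W'}\Big(\sqrt{p(w)}-\sqrt{p(w+b)J}\Big)^2dw\,dx\le2T_1+CT_2,$$
where
$$T_1=\int\!\!\int_{W'}\Big(\sqrt{p(w)}-\sqrt{p(w+b)}\Big)^2dw\,dx,\qquad T_2=\int\!\!\int_{W'}|J-1|^2dw\,dx .$$
We integrate in $w$ over dyadic ranges of $\rho\in[r,3]$. The set $\{\rho\le t\}$ has volume $O(t^n)$. Its part within $2r$ of $\partial W$ has volume $O(rt^{n-1})$. Its section by a hyperplane $w_i=\pm1$ has area $O(t^{n-1})$. Put $S=1$ for $n\ge4$ and $S=\log(1/r)$ for $n=3$. By (16), $T_2\le Cr^{n+3}S$.

*Proof of (b).* Let $\sigma=\gamma/8=\epsilon r/32$, and take
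$$p(w)\propto\prod_i\min\{1,(1-|w_i|)_+/\sigma\}^2 .$$
This law lies in $\mathcal P_\sigma$ for small $\gamma$. The function $\sqrt p$ is $(C/r)$-Lipschitz. The integrand of $T_1$ is therefore at most $C\bar b^2/r^2$, and it vanishes unless $w$ is within $2r$ of $\partial W$. By (16), $T_1\le Cr^{n+3}S$. Now apply (14).

*Proof of (c).* For the uniform law, the integrand of $T_1$ is bounded. It vanishes unless $w$ is within $\|b\|\le r$ of some hyperplane $w_i=\pm1$. Let $w'$ be the projection of $w$ onto that hyperplane. Moving $w$ by at most $r$ changes $\bar b$ by at most a constant factor, so $\|w-w'\|\le C\bar b(x,w')$. By (16), for $n\ge3$,
$$T_1\le C\sum_{i,\pm}\int_{W'\cap\{w_i=\pm1\}}\int\bar b(x,w')\,dx\,dw'\le Cr^{n+2}.$$
The term $T_2$ is of smaller order, and (14) completes the proof. ∎

## VII. Discussion and Future Work

For short sampling times, sharing samples between cells replaces the exponent $2n$ of [1] by $n+3$. It also extends the guarantee to measurable disturbances and removes the need for nominal trajectories. Theorem 2(a) holds under the same restriction on the sampling time, so this restriction alone does not lower the exponent. For $n\le3$, we do not improve the exponent of [1, Thm. 3]. The gains there are the larger class of disturbances and the smaller exponent for refinement.

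For $n\ge3$, Theorems 1 and 2(b) match up to logarithmic factors over $\mathcal P_{\gamma/8}$. For the exactly uniform law, they place the optimal exponent between $n+2$ and $n+3$, and we leave this gap open.

Our results concern rates. We have not evaluated $k_0$, $R_0$ and $C_0$, which depend on the approximation in Lemma 5, and a practical implementation would need explicit values. It also remains to treat disturbances that act on only some coordinates, and long sampling times with constant disturbances. The method of [1] still applies in both of these cases.
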